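# Large Margin Metric Learning and the Expected Jacobian Outerproduct: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric for nearest neighbor classification can be estimated, as with the expected Jacobian outerproduct (EJOP), or optimized, as with large margin nearest neighbors (LMNN). We show that estimation can be exponentially more sample efficient. For inputs uniform on the sphere in $\mathbb R^d$, and every labelling with class probabilities bounded below, the normalized LMNN metric lies within Frobenius distance $O(\sqrt{d/\log n})$ of its Euclidean initialization. This holds from polynomial to exponential sample sizes $n$. For multi-index labels we find the exact limit at this scale, which shows that the bound is sharp. Finally, we give a smooth single-index problem on which LMNN keeps a constant excess risk up to exponential sample sizes, for every number of voting neighbors. On the same problem the EJOP reaches the Bayes risk with polynomially many samples, both as a metric and as an initialization for LMNN.

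## 1 Introduction

Given labelled points $(X_i,Y_i)\in\mathbb R^d\times[c]$, $i=1,\dots,n$, a nearest neighbor rule classifies a query by a vote among the points closest to it in a distance $\|x-x'\|_M^2=(x-x')^\top M(x-x')$, with $M\succeq0$. The class probabilities $f(x)$ often depend on only a few directions. A matrix $M$ that keeps these and suppresses the others removes the curse of dimensionality, and there are two ways to look for one.

The first is to estimate it from derivatives of $f$. This leads to gradient weights [4], the expected gradient outerproduct [10], and its multi-class version, the EJOP of Trivedi and Wang [9]. Their consistency bound needs a sample of size exponential in $d$. Related gradient estimators have since been shown to recover the relevant subspace efficiently under particular designs [14, 15]. The second way is to optimize a surrogate for the nearest neighbor error, for which LMNN [13] is the standard method.

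In the experiments of [9], the cheap estimate was competitive with metric learning, and it improved LMNN on every dataset when used as an initialization. Existing theory does not say how large such effects can be. Sample complexity results such as those of Verma and Branson [11] control the surrogate loss on independently drawn pairs or triples. LMNN instead builds its triples from nearest neighbors in an initial metric. Wang, Woznica and Kalousis [12] pointed out that the learned metric therefore reflects the initial neighborhoods, and gave experimental support. We know of no theorem that locates the LMNN solution in high dimension.

In this work we locate it for the uniform distribution on the sphere.

- For $d^{C}\le n\le e^{d/C}$, LMNN stays close to its initialization whatever the labels are. No noise, smoothness or index structure is assumed (Theorem 1).
- For multi-index labels, the solution is the identity plus a low-rank term of size $\sqrt{d/\log n}$. This term solves an explicit convex problem that does not involve $d$ or $n$ (Theorem 2).
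- A correction of this size cannot localize the neighbors. This gives an exponential separation between LMNN and the EJOP, and between the Euclidean and EJOP initializations of LMNN (Corollary 6).

## 2 The Two Metrics

### 2.1 Large Margin Nearest Neighbors

Fix an initial metric $A$, an integer $k$ and a weight $\lambda>0$. The *targets* of $i$ are the $k$ other points of its class nearest to $X_i$ in the metric $A$, or all of them if there are fewer. A *pair* $(i,j)$ consists of an anchor $i$ and one of its targets. A *triple* $(i,j,l)$ adds a point with $Y_l\ne Y_i$. Writing $a=X_j-X_i$ and $b=X_l-X_i$, LMNN returns a minimizer $\hat M$ over $M\succeq0$ of
$$\mathcal L(M)=\sum_{\rm pairs}\|a\|_M^2+\lambda\sum_{\rm triples}\big(1+\|a\|_M^2-\|b\|_M^2\big)_+ .$$
The two sums are the *pull* and *push* terms. Common defaults are $k=3$ and $\lambda=1$. Since $\mathcal L$ is convex, initialization affects its minimizers only through the targets. We take $A=I$ except in Theorem 4.

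### 2.2 The EJOP and the Function Estimate

The EJOP is $\mathbb E\,J_f(X)J_f(X)^\top$, where $J_f$ is the $d\times c$ Jacobian. We use the estimator analyzed in [9], with the Epanechnikov kernel. The function estimate is
$$f_n(x)=\frac{\sum_i(h^2-\|x-X_i\|^2)_+\,e_{Y_i}}{\sum_i(h^2-\|x-X_i\|^2)_+}.$$
Row $j$ of $\hat J(x)$ is the unit-step central difference $(f_n(x+e_j)-f_n(x-e_j))/2$, and $\hat G=\frac1n\sum_i\hat J(X_i)\hat J(X_i)^\top$.

## 3 Notation and Setup

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $f_y(x)=\mathbb P(Y=y\mid X=x)$. Put
$$L=\log n,\qquad \Delta=(dL)^{-1/2},\qquad \Lambda=\lambda k,$$
$$\langle\varphi\rangle_2=\frac1{nk}\sum_{\rm pairs}\varphi,\qquad \langle\varphi\rangle_3=\frac1{nk^2}\sum_{\rm triples}\varphi,\qquad \zeta_H=d\,(a^\top Ha-b^\top Hb).$$
The matrices $H$ and $S$ are always symmetric. If $H$ is traceless and $\omega\sim\sigma$, then $Q(\omega)=d\,\omega^\top H\omega$ satisfies $\mathbb EQ^2\le2\|H\|_F^2$.

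### 3.1 Assumptions

- **Design.** The sample is i.i.d. and $X\sim\sigma$.
- **Labels.** There are $c\ge2$ classes, $f$ is measurable, and $\mathbb P(Y=y)\ge\eta>0$ for every $y$.
- **Parameters.** $1\le k\le\sqrt n$ and $\Lambda\ge1$.
- **Sample size.** $d^{C_0}\le n\le e^{d/C_0}$.

The notation $\lesssim$ hides constants depending only on $\eta$. In Sections 5 and 6 they may also depend on the quantities held fixed there. The constant $C_0=C_0(\eta)$ is chosen last, and taking it large forces $d$ to be large.

### 3.2 Spherical Caps

Let $F(t)$ be the measure of the cap $\{z:\|z-x\|^2\le t\}$. Let $\psi=F'/F$, and let $s=1-t/2$ be the corresponding inner product.

**Lemma 1.**

(a) $F(t)\le e^{-ds^2/2}$ for $s\ge0$, and $F(t)\gtrsim e^{-2ds^2}$ for $0\le s\le\frac12$.

(b) $\psi$ is nonincreasing, and for $0<s<1$,
$$\frac{(d-1)s}{2(1-s^2)}\le\psi(t)\le\frac{(d-1)s+1/s}{2(1-s^2)}.$$

(c) $\psi\le2/\Delta$ wherever $F\ge n^{-2}$, and $\psi\ge1/(16\Delta)$ wherever $F\le n^{-1/4}$.

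*Proof.* We have $F(t)=c_d\int_s^1(1-u^2)^{(d-3)/2}du$ with $c_d\asymp\sqrt d$. The upper bound in (a) is the standard cap bound. The lower bound follows by integrating over $[s,s+d^{-1/2}]$.

The integrand is log-concave, hence so is $F$. For the bounds in (b), compare the integrand on $[s,1]$ with the derivatives of $-(1-u^2)^{(d-1)/2}$ and $-(1-u^2)^{(d-1)/2}/u$.

By (a), $F\ge n^{-2}$ implies $s\le2\sqrt{L/d}$, and $F\le n^{-1/4}$ implies $s\ge\frac14\sqrt{L/d}$. Now (b) gives (c). ∎

Let $P_t\phi(x)$ be the average of $\phi$ over the cap about $x$. The next lemma shows that nearly every cap contains a constant share of every class. It is a spherical analogue of Borell's reverse hypercontractivity [2].

**Lemma 2.** For each $\alpha\in(0,1)$ there is $\theta(\alpha)>0$ with the following property. Let $p\ge1$, and let $C_0$ be large in terms of $\alpha$ and $p$. If $0\le\phi\le1$, $\int\phi\,d\sigma\ge\alpha$ and $n^{-2}\le F(t)\le\frac12$, then
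$$\sigma\{P_t\phi\le\theta\varepsilon\}\le\max(\varepsilon^p,n^{-p})\qquad\text{for all }\varepsilon>0.$$

*Proof.* Let $D$ be the set on the left and $\mu=\sigma(D)$. We may assume $\mu>n^{-p}\ge4e^{-d/8}$. The set $E=\{\phi\ge\alpha/2\}$ has measure at least $\alpha/2$.

The rearrangement inequality of Baernstein and Taylor [1] states that $\int_DP_t1_{D'}\,d\sigma$ does not decrease when $D$ and $D'$ are replaced by concentric caps of the same measures. Taking $D'=E^c$ gives
$$\int_DP_t1_E\,d\sigma\ge\int_{D^*}P_t1_{E^*}\,d\sigma,$$
where $D^*$ and $E^*$ are caps about $e_1$ and $-e_1$. By Lemma 1(a), $E^*$ contains $\{z_1\le-R/\sqrt d\}$ with $R^2=2\log(2/\alpha)$. Also, at least half of $D^*$ has $|x_1|\le u:=\sqrt{2\log(4/\mu)/d}\le\frac12$.

Fix such an $x$, and draw $z$ uniformly from its cap. With probability at least $\frac12$, the inner product $s=x^\top z$ lies in $[0,\bar s]$, where $\bar s=3\sqrt{L/d}$. Given $s$,
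$$z_1=sx_1+\sqrt{1-s^2}\sqrt{1-x_1^2}\;W,$$
where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $z\in E^*$ whenever $W\le-2(R/\sqrt d+\bar su)$. By Lemma 1(a), this has probability at least an absolute constant times $e^{-16R^2}(\mu/4)^{32\bar s^2}$.

Take $C_0$ so large that $32\bar s^2\le1/p$. For a suitable $\theta$ depending only on $\alpha$, we obtain $\theta\varepsilon\mu\ge\int_DP_t\phi\,d\sigma\ge\theta\mu^{1+1/p}$. ∎

### 3.3 Sums over Target Neighbors

Put $\nu(t)=nF(t)/k$, and define $t_0,t_1,t_2$ by $\nu=\frac12,\ n^{1/40},\ n^{1/10}$ respectively. Let
$$N(m)=\nu(t_0+m),\qquad m_*=\lceil80\log d\rceil\Delta.$$
Lemma 1(c) gives $N(m_*)\le n^{1/40}$ and
$$e^{(m'-m)/(16\Delta)}\le N(m')/N(m)\le e^{2(m'-m)/\Delta}\qquad(0\le m\le m'\le m_*).\tag{1}$$

Conditioning on the three points of a triple gives
$$\mathbb E\langle\varphi\rangle_3=\frac{(n-1)(n-2)}{n^2}\iint\sum_y\mathbb E\big[f_y(x)f_y(z)(1-f_y(w))\,\beta_y(x,t)\,\varphi(x,z,w)\big]\,d\nu(t)\,d\nu(t').\tag{2}$$
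Here $x\sim\sigma$. Given $x$, the points $z$ and $w$ are independent and uniform at squared distances $t$ and $t'$ from it. The factor
$$\beta_y(x,t)=\mathbb P\big(\mathrm{Bin}(n-3,\,F(t)P_tf_y(x))<k\big)$$
is the probability that $z$ is a target. The formula for pairs omits $w$ and $t'$, has prefactor $(n-1)/n$, and uses $n-2$ trials. The bounds on $\beta_y$ below hold for any number of trials between $n-3$ and $n$.

**Lemma 3.**

(a) $\beta_y\ge\frac12$ for $t\le t_0$. For each fixed $p$ and large $C_0$, $\int\beta_y(x,t)\,d\sigma(x)\lesssim_p(1+\nu(t))^{-p}$.

(b) With probability $1-O(n^{-3/2})$, every point has $k$ targets and every pair has $\|a\|^2\le t_1$.

(c) Suppose $|\varphi|\le1$, and $\varphi$ vanishes unless $\|a\|^2,\|b\|^2\le t_2$. Then $|\langle\varphi\rangle_3-\mathbb E\langle\varphi\rangle_3|\le n^{-1/4}$ with probability at least $1-e^{-d^3}$. The same holds for pairs.

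*Proof.* (a) The first claim is Markov's inequality. For a binomial variable $Z$ we have $\mathbb P(Z<k)\le2^ke^{-\mathbb EZ/2}$, which gives $\beta_y\le2\exp(-\nu P_tf_y/4)$. When $\nu\ge1$ and $F\le\frac12$, integrate this using Lemma 2. The other values of $t$ follow from $\beta_y\le1$ and monotonicity in $t$.

(b) Apply (a) at $t_1$ with $p=100$, and sum over the anchors.

(c) Let $D$ be the largest number of sample points in a cap of squared radius $t_2$ about a sample point. Put $q=d^3$, so that $L\le q\le n^{1/20}$. The binomial moment bound $\|Z\|_{2q}\lesssim\mathbb EZ+q$ gives $\|D\|_{2q}\lesssim kn^{1/10}$.

Delete one point. It is the anchor of at most $D^2$ nonzero terms, and the third point of at most $D^2$. Where it was a target, any replacement is farther away. So at most $D$ anchors are affected in this way, each losing and gaining at most $D$ nonzero terms. The unnormalized sum therefore changes by at most $4D^2$, and its Doob martingale differences $d_i$ satisfy $\|d_i\|_q\le8\|D\|_{2q}^2$.

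Rio's martingale inequality [8] states that $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ for $q\ge2$. The normalized deviation thus has $L^q$ norm $\lesssim n^{-1/2+1/40+1/5}$, and Markov's inequality finishes the proof. For pairs, a deletion changes the sum by at most $3D$. ∎

## 4 Distance of the LMNN Metric from Its Initialization

LMNN pays for each point of another class that comes closer than a target. The number of such points grows by a constant factor each time a squared radius grows by $\Delta$. A traceless perturbation $H$ disturbs squared distances by about $\|H\|_F/d$, so its cost should be exponential in $\|H\|_F/(d\Delta)$, while its benefit is only linear. The main difficulty is to show that no labelling can align with $H$ well enough to avoid this cost.

> **Main Result**
>
> **Theorem 1.** Under the assumptions of Section 3.1, there is $K=K(\eta)$ such that the following holds with probability at least $1-1/n$. Every minimizer $\hat M$ has $\tau=\operatorname{tr}\hat M/d>0$ and
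> $$\Big\|\frac{\hat M}{\tau}-I\Big\|_F\le K\sqrt{\frac d{\log n}}.$$

*Proof.* For $m>0$ we have the decomposition
$$\frac m{nk}\,\mathcal L\Big(\frac{I+H}m\Big)=\langle\|a\|^2\rangle_2+\langle a^\top Ha\rangle_2+\Lambda\big\langle(m+\|a\|^2-\|b\|^2+\zeta_H/d)_+\big\rangle_3.\tag{3}$$
Lemmas 4, 5 and 7 below give a constant $B=B(\eta)$ such that, with the stated probability, for all traceless $H$ and all $m\in[0,m_*]$,
$$|\langle a^\top Ha\rangle_2|\lesssim\|H\|_F/d,\tag{4}$$
$$\big\langle(m+\|a\|^2-\|b\|^2)_+\big\rangle_3\lesssim\Delta N(m),\tag{5}$$
$$\big\langle1\{\|b\|^2-\|a\|^2\le m+B\Delta,\ \zeta_H\ge\|H\|_F\}\big\rangle_3\gtrsim N(m).\tag{6}$$

We first bound the scale. By (5), $\mathcal L(I/\Delta)\lesssim nk\Lambda d$. Let $m_1=32\Delta\log d$, so that $N(m_1)\ge d^2/2$ by (1). Suppose $\tau(m_1+B\Delta)\le\frac12$. Then every triple counted by (6), with $m=m_1$ and $H=\hat M-\tau I$, has hinge loss at least $\frac12$ at $\hat M$. This gives $\mathcal L(\hat M)\gtrsim nk\Lambda d^2$, contradicting optimality. Hence
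$$\hat m:=1/\tau\le70\Delta\log d.$$

Now suppose that the conclusion fails. By convexity, the segment from $\tau I$ to $\hat M$ contains a point $\tau(I+H)$ with
$$\operatorname{tr}H=0,\qquad \|H\|_F=Kd\Delta,\qquad \mathcal L(\tau(I+H))\le\mathcal L(\tau I).$$
Apply (6) at $m'=\hat m+(K-B-1)\Delta$, which is at most $m_*$ for large $d$. Each triple counted has $\hat m+\|a\|^2-\|b\|^2+\zeta_H/d\ge\Delta$. Combining (1) with (3)–(6),
$$\Lambda\Delta\,e^{(K-B-1)/16}N(\hat m)\lesssim\Lambda\Delta N(\hat m)+K\Delta.$$
Since $\Lambda N(\hat m)\ge\frac12$, this is false when $K$ is large in terms of $\eta$. ∎

In particular, any $r$-dimensional subspace carries at most a fraction $r/d+K\sqrt{r/(d\log n)}$ of the trace of $\hat M$. The EJOP of an $r$-index model has all of its trace on the relevant subspace.

In the rest of this section we work on the event of Lemma 3(b). All further failure probabilities add up to at most $n^{-2}$.

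### 4.1 Bounding the Pull Term

**Lemma 4.** Inequality (4) holds for all traceless $H$.

*Proof.* Insert the factor $1\{\|a\|^2\le t_1\}$. In the formula for pairs, $a/\|a\|$ has law $\sigma$ for each $t$. Cauchy–Schwarz and Lemma 3(a) bound the absolute value of the expectation by a constant times
$$\frac{\|H\|_F}d\int_0^\infty(1+\nu)^{-50}\,d\nu.$$
Apply Lemma 3(c) to each entry of $aa^\top/4$. The matrix $\langle aa^\top\rangle_2$ is then within $4dn^{-1/4}\le1/d$ of the truncated expectation in Frobenius norm. ∎

### 4.2 Bounding the Euclidean Push Term

**Lemma 5.** Inequality (5) holds for all $m\in[0,m_*]$.

*Proof.* By (1) and monotonicity, it suffices to treat multiples of $\Delta$. Again insert $1\{\|a\|^2\le t_1\}$. For $t\le t_1$, log-concavity of $F$ gives
$$\nu(t+m)\le(1+2\nu(t))N(m).\tag{7}$$
In particular $t+m\le t_2$. By Lemma 1(c),
$$\int(m+t-t')_+\,d\nu(t')=\int_0^{t+m}\nu(u)\,du\le16\Delta\,\nu(t+m).$$
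Now (2), (7) and Lemma 3(a) bound the expectation by a constant times $\Delta N(m)$. The deviation allowed by Lemma 3(c) is smaller than $\Delta$. ∎

### 4.3 Bounding the Number of Disturbed Triples from Below

We first prove a small-ball estimate, in the spirit of [6], that holds for every labelling.

**Lemma 6.** Let $H$ be traceless with $\|H\|_F=1$, and let $F(t),F(t')\in[n^{-2},\frac12]$. Draw $x\sim\sigma$. Then draw $z$ and $w$ independently and uniformly from the caps of squared radii $t$ and $t'$ about $x$, and label the three points independently according to $f$. With $a=z-x$ and $b=w-x$,
$$\mathbb P(Y_x=Y_z\ne Y_w,\ \zeta_H\ge2)\gtrsim1.$$

*Proof.* Put $\ell(z)=\sqrt d\,\|Hz\|$, so that $\int\ell^2d\sigma=1$. We have
$$\zeta_H=Q(z)-Q(w)-2d\,x^\top Hz+2d\,x^\top Hw.\tag{8}$$
We will make one of $z,w$ extreme and the other two points typical.

*Extreme points.* We claim that for each $K_1$ there is $\gamma>0$, independent of $H$ and of large $d$, such that
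$$\sigma\{|Q|\ge K_1(1+\ell)\}\ge2\gamma.\tag{9}$$
Write $z=\xi/\|\xi\|$ with $\xi$ standard Gaussian, in an eigenbasis of $H$ with eigenvalues $h_i$. We have $\|\xi\|^2/d\in[\frac12,2]$ with probability tending to one. So it suffices to bound below the probability that $|\tilde Q|\ge4K_1(1+\tilde\ell)$, where
$$\tilde Q=\sum h_i(\xi_i^2-1),\qquad\tilde\ell^2=\sum h_i^2\xi_i^2.$$
If $\max|h_i|\le\delta$, the Berry–Esseen and Chebyshev inequalities give
$$\mathbb P(\tilde Q\ge12K_1,\ \tilde\ell\le2)\ge\mathbb P(\mathcal N(0,2)\ge12K_1)-O(\delta).$$
Fix $\delta=\delta(K_1)$ so that the right side is positive. Otherwise, say $|h_1|>\delta$. With probability at least $\frac12$, the other coordinates contribute at most $4$ to each of $|\tilde Q|$ and $\tilde\ell^2$. Then $|\tilde Q|\ge\delta(\xi_1^2-1)-4$ and $\tilde\ell\le|\xi_1|+2$, so it suffices that $|\xi_1|$ exceed a constant depending on $K_1$. This proves (9).

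*Cross terms.* Let $\theta=\theta(\eta/2)$ be as in Lemma 2. Fix a point $u$, and draw $u'$ from its cap of either radius. Write $u'=su+\sqrt{1-s^2}\,\omega$, with $\omega$ uniform on the unit sphere of $u^\perp$. Then $0\le s\le\frac14$ except with probability $n^2e^{-d/32}$, and $\mathbb E(d\,\omega^\top Hu)^2\le2\ell(u)^2$. Hence, for some $R'=R'(\eta)$,
$$|d\,u'^\top Hu|\le\tfrac14|Q(u)|+R'\ell(u)\quad\text{with probability at least }1-\theta/4.\tag{10}$$

*Labels.* Choose $R=R(\eta)$ so that $T_0=\{|Q|\le R,\ \ell\le R\}$ has measure at least $1-\eta/4$. Choose $K_1=4+4R'+3R+4RR'$, take $\gamma$ from (9), and then choose $p$ with $2c\,2^{-p}\le\min(\eta/4,\gamma/2)$. Since $c\le1/\eta$, these choices depend only on $\eta$.

Say that a point *sees* a set $T$ if both $P_t(f_y1_T)$ and $P_{t'}(f_y1_T)$ are at least $\theta/2$ there, for every $y$. Let $T_1$ be the set of points of $T_0$ that see $T_0$. By Lemma 2, $\sigma(T_1)\ge1-\eta/2$. By Lemma 2 again, the points that do not see $T_1$ have measure at most $\gamma/2$.

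Suppose first that $\{Q\ge K_1(1+\ell)\}$ has measure at least $\gamma$. Since $(x,z)$ is exchangeable, we may draw the points in the order $z,x,w$.

1. With probability at least $\gamma/2$, the point $z$ lies in this set and sees $T_1$.
2. Given this and $Y_z$, with probability at least $\theta/4$ we have $x\in T_1$, $Y_x=Y_z$, and (10) for $(u,u')=(z,x)$.
3. Given all this, with probability at least $\theta/4$ we have $w\in T_0$, $Y_w\ne Y_x$, and (10) for $(u,u')=(x,w)$.

On these events (8) gives
$$\zeta_H\ge\tfrac12Q(z)-2R'\ell(z)-\tfrac32R-2RR'\ge2.$$

Otherwise, by (9), $\{Q\le-K_1(1+\ell)\}$ has measure at least $\gamma$. Draw $w$ first, requiring that it lie in this set and see $T_1$. Then require $x\in T_1$ with $Y_x\ne Y_w$, and $z\in T_0$ with $Y_z=Y_x$, imposing (10) at both steps. The same bound holds with $|Q(w)|$ and $\ell(w)$. In either case the probability is at least $\gamma\theta^2/32$. ∎

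**Lemma 7.** For some $B=B(\eta)$, inequality (6) holds for all traceless $H$ and all $m\in[0,m_*]$.

*Proof.* We may assume that $\|H\|_F=1$ and that $m$ is a multiple of $\Delta$. Apply Lemma 6 with $t=t_0$ and $t'=t_0+m$. By Lemma 1(c), $\|a\|^2<t_0-B\Delta$ has probability at most $e^{-B/16}$, so for large $B$ we can exclude this event. Since $\beta_y\ge\frac12$ up to $t_0$, formula (2) gives
$$\mathbb E\big\langle1\{t_0-B\Delta\le\|a\|^2\le t_0,\ \|b\|^2\le t_0+m,\ \zeta_H\ge2\}\big\rangle_3\gtrsim N(m).$$
Apply Lemma 3(c) to every $H$ in a $1/(8d)$-net, which has at most $(24d)^{d^2}$ elements. The bound $|\zeta_H-\zeta_{H'}|\le8d\|H-H'\|_F$ extends the result to all $H$. ∎

## 5 Eigenvalues and Eigenspaces of the LMNN Metric

We now determine where in the ball of Theorem 1 the solution lies. Consider the multi-index model
$$f(x)=g(\sqrt d\,V^\top x).\tag{11}$$
Here $V\in\mathbb R^{d\times r}$ has orthonormal columns. The link $g$ is fixed, almost everywhere continuous, and may give deterministic labels. Let $U,U',U''$ be independent standard Gaussians in $\mathbb R^r$, and assume $\pi_y=\mathbb Eg_y(U)>0$ for all $y$. Put $W_y=g_y(U)g_y(U')(1-g_y(U''))$ and
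$$\Psi(S)=\sum_y\pi_y^{-2}\,\mathbb E\Big[W_y\exp\big(\|U-U'\|_S^2-\|U-U''\|_S^2\big)\Big].$$

> **Limit of the LMNN Metric**
>
> **Theorem 2.** The function $\Psi$ has a unique minimizer $S_*$ among $r\times r$ matrices $S\succeq0$. Fix $k$ and $\lambda$ with $\lambda k\ge1$, and let $d\to\infty$ with $\log d\ll\log n\ll d$. Then
> $$\Big\|\sqrt{\frac{\log n}{2d}}\Big(\frac{\hat M}\tau-I\Big)-VS_*V^\top\Big\|_F\to0\quad\text{in probability.}$$

*Proof.* The function $\Psi$ is finite near $0$, lower semicontinuous, and strictly convex where finite. For nonzero $S\succeq0$, the exponent is positive on a set of positive weight: keep $U$ and $U''$ bounded and take $\|U'\|_S$ large. So $\Psi\to\infty$ along every ray of the cone, and $S_*$ exists and is unique.

Put $\psi_0=\sqrt{dL/2}$ and $\hat S=(\psi_0/d)(\hat M/\tau-I)$. By Theorem 1, with probability tending to one, $\hat S$ belongs to
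$$\mathcal S=\{S:\ \operatorname{tr}S=0,\ \|S\|_F\le K,\ S\succeq-(\psi_0/d)I\}.$$
Define
$$\rho=\psi_0(\|b\|^2-\|a\|^2-m),\qquad\Phi(m,S)=\frac{\langle(\zeta_S-\rho)_+\rangle_3}{2N(m)}.$$
For $H=dS/\psi_0$, the right side of (3) equals
$$\langle\|a\|^2\rangle_2+\psi_0^{-1}\big[d\langle a^\top Sa\rangle_2+2\Lambda N(m)\Phi(m,S)\big].\tag{12}$$
By (4), $d\langle a^\top Sa\rangle_2=O(1)$ whenever $S$ has bounded trace and Frobenius norm.

Next, $N(\hat m)\to\infty$. Indeed, with probability tending to one all pairs have $\|a\|^2\ge1$, so (4) gives $\mathcal L(\hat M)\gtrsim nk/\hat m$. At $m=\frac14\Delta\log d$, (1) and (5) give $\mathcal L(I/m)\lesssim nk/m$. Hence $\hat m\gtrsim\Delta\log d$.

Optimality in (12) now shows that, for each fixed $\delta\in(0,1)$,
$$\Phi(\hat m,\hat S)\le\Phi\big(\hat m,(1-\delta)VS_*V^\top\big)+o_P(1).$$
Let $c_k=(k+1)/(2k)$. By Lemma 9 and convexity, the right side is at most $c_k\Psi(S_*)+\delta\Psi(0)+o_P(1)$. Since $\delta$ is arbitrary, Lemma 8 completes the proof. ∎

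Thus each positive eigenvalue $\mu$ of $S_*$ produces an eigenvalue of $\hat M/\tau$ asymptotic to $\mu\sqrt{2d/\log n}$. Its eigenspace approaches the image under $V$ of the corresponding eigenspace of $S_*$.

For two equiprobable classes with means $\mu_1,\mu_2\in\mathbb R^r$, the derivative of $\Psi$ at $0$ in the direction $S$ is $-\|\mu_1-\mu_2\|_S^2$. So $S_*\ne0$ exactly when the means differ. In particular, **the order of the bound in Theorem 1 is attained by a halfspace**.

We collect the facts used in both remaining lemmas. By Lemma 1(b) and the formula for $F'$, we have $\log F\sim-ds^2/2$ when $s\to0$ and $ds^2\to\infty$. Hence $\psi(t)\sim\psi_0$ wherever $\log\nu(t)=o(L)$. Change variables in (2) from $(t,t')$ to $\nu=\nu(t)$ and $\rho$. The following hold locally uniformly in $(\nu,\rho)\in(0,\infty)\times\mathbb R$, and uniformly in $m\le m_*$.

- The density $\chi(\nu,\rho)=(2N(m))^{-1}\,d\nu(t')/d\rho$ tends to $\nu e^\rho$.
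- Gram–Schmidt gives a coupling $\sqrt d\,(x,z,w)=(\xi,\xi',\xi'')(I_3+o_P(1))$ with independent standard Gaussians in $\mathbb R^d$. For $S$ of bounded trace and Frobenius norm, the bilinear forms of these Gaussians are bounded in $L^2$. Hence $\zeta_S=\tilde\zeta_S+o_P(1)$, where
$$\tilde\zeta_S=(\xi'-\xi)^\top S(\xi'-\xi)-(\xi''-\xi)^\top S(\xi''-\xi).$$
We identify $(U,U',U'')$ with $V^\top(\xi,\xi',\xi'')$.
- In probability, $P_tf_y(x)\to\pi_y$, so $\beta_y\to\mathbb P(\mathrm{Poisson}(k\nu\pi_y)<k)$.

The limiting integrals are
$$\int_0^\infty\nu\,\mathbb P(\mathrm{Poisson}(k\nu\pi_y)<k)\,d\nu=\frac{c_k}{\pi_y^2},\qquad\int_{\mathbb R}(\zeta-\rho)_+e^\rho\,d\rho=e^\zeta.\tag{13}$$
Finally, $N(m)\Phi(m,S)$ increases with $m$. By (1), it suffices to prove both lemmas on a grid of $O(\log^2d)$ values of $m$, with spacing at most $\Delta/\log d$.

### 5.1 Bounding $\Phi$ from Below

**Lemma 8.** For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, with probability tending to one, $\Phi(m,S)\ge c_k\Psi(S_*)+\varepsilon'$ for all $m\le m_*$ and all $S\in\mathcal S$ with $\|S-VS_*V^\top\|_F\ge\varepsilon$.

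*Proof.* Define $\Phi_R\le\Phi$ by replacing $\zeta_S$ with $\min(\zeta_S,R)$, and keeping only triples with $1/R\le\nu\le R$ and $|\rho|\le R$. Fix $R$, and apply Lemma 3(c) on a $d^{-2}$-net of $\mathcal S$ and to the number of retained triples. This gives $\Phi_R-\mathbb E\Phi_R\to0$ in probability, uniformly over $\mathcal S$ and the grid. It therefore suffices to prove the bound for $\mathbb E\Phi_R$, for some $R$ and all large $d$.

Suppose this fails. Since $\Phi_R$ increases with $R$, there is a sequence of admissible $(m,S)$, with $d\to\infty$, along which $\limsup\mathbb E\Phi_R\le c_k\Psi(S_*)$ for every $R$. Write $S$ in blocks along $V$ and its complement. Pass to a subsequence on which $S_{VV}\to S_0$, the quantities $S_{\perp V}^\top S_{\perp V}$ and $\|S_{\perp\perp}\|_F$ converge, and $(U,U',U'',\tilde\zeta_S)$ converges in law to $(U,U',U'',\zeta)$. Since $\psi_0/d\to0$, we have $S_0\succeq0$. Letting $R\to\infty$ and using (13),
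$$\sum_y\pi_y^{-2}\,\mathbb E[W_ye^\zeta]\le\Psi(S_*).\tag{14}$$

Given $U,U',U''$, the variable $\tilde\zeta_S$ has mean
$$(U'-U)^\top S_{VV}(U'-U)-(U''-U)^\top S_{VV}(U''-U).$$
Its conditional variance is at least $4\|S_{\perp V}(U'-U)\|^2+2\|S_{\perp\perp}\|_F^2$, which is the contribution of the terms in $\xi'_\perp$ alone. All moments of $\tilde\zeta_S$ are bounded, so both facts pass to the limit.

By Jensen's inequality, the left side of (14) is at least $\Psi(S_0)$. Hence $S_0=S_*$ and equality holds. Equality forces the conditional variance to vanish on a set of positive measure, so $S_{\perp V}\to0$ and $S_{\perp\perp}\to0$ in Frobenius norm. This contradicts $\|S-VS_*V^\top\|_F\ge\varepsilon$. ∎

### 5.2 Bounding $\Phi$ from Above

**Lemma 9.** For fixed $\delta\in(0,1)$ and $S=(1-\delta)VS_*V^\top$,
$$\sup_{m\le m_*}\Phi(m,S)\le c_k\Psi((1-\delta)S_*)+o_P(1).$$

*Proof.* With probability tending to one, all pairs have $t\le t_1$, all sample points have $d\|V^\top X_i\|^2\le4rL$, and all inner products between distinct points are at most $3\sqrt{L/d}$ in absolute value. Restrict the sum to triples with these properties. We construct an integrable bound for the integrand in (2).

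Put $u=\sqrt dV^\top x$. Given $x$, the vector $\sqrt dV^\top z$ equals $su$ plus $\sqrt{d(1-s^2)}\,(I-uu^\top/d)^{1/2}$ times the first $r$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$. The same holds for $w$. On the retained region, the joint density of the three projections is therefore at most a constant times $\exp(-(\frac12-o(1))\|\cdot\|^2)$.

Since $\Psi(S_*)<\infty$ and $(1+\delta/2)(1-\delta)<1$, Hölder's inequality gives, on this region,
$$\mathbb E\big[f_y(x)f_y(z)(1-f_y(w))\,e^{(1+\delta/2)\zeta_S}\big]\lesssim1.$$
Apply Hölder again, together with Lemma 3(a) for a large $p=p(\delta)$. This is allowed because $L/d\to0$. We get
$$\mathbb E\big[f_y(x)f_y(z)(1-f_y(w))\,\beta_y\,(\zeta_S-\rho)_+\big]\lesssim(1+\nu)^{-3}\begin{cases}e^{-(1+\delta/4)\rho},&\rho\ge0,\\ 1+|\rho|,&\rho<0.\end{cases}$$

Up to $t_1+m$ we have $(\log F')'=(d-3)s/(2(1-s^2))\ge\psi_0/2$. Beyond $t_0$ we have $\psi\le(1+o(1))\psi_0$. Comparing $F'(t')$ with $F'(\max(t,t_0)+m)$ and using (7) gives
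$$\chi(\nu,\rho)\lesssim(1+\nu)\begin{cases}e^{(1+\delta/8)\rho},&\rho\ge0,\\ e^{\rho/2},&\rho<0.\end{cases}$$
The integrand is thus at most a constant times $(1+\nu)^{-2}e^{-\delta|\rho|/8}$. The exponential moment also gives uniform integrability at each $(\nu,\rho)$. By dominated convergence and (13), the expectation tends to $c_k\Psi((1-\delta)S_*)$, uniformly in $m$.

Triples with $\rho\le\sqrt L$ have $\|b\|^2\le t_2$ and terms of size $O(d)$, so their sum concentrates by Lemma 3(c). The others contribute $O(e^{-\delta\sqrt L/8})$ in expectation. By Markov's inequality they are negligible at all $O(\log^2d)$ grid points at once. ∎

## 6 Recovery of the Multi-Index Model with the EJOP

From here on, the *$\kappa$-NN rule* for a learned metric takes a plurality vote among the $\kappa$ nearest points of a reference sample of size $n$. This sample is independent of the data used to learn the metric. In this section $d\to\infty$, and no upper bound on $n$ is needed.

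> **The EJOP as a Metric**
>
> **Theorem 3.** In model (11), suppose that $\Gamma=\mathbb E[Ug(U)^\top]$ has rank $r$. Let $h=d^2$, $n\ge d^4$, $\kappa\to\infty$ and $\kappa/n\to0$. Then the expected excess risk of the $\kappa$-NN rule with metric $\hat G$ tends to zero.

*Proof.* Let $\bar X$ and $\bar e$ be the sample means of $X_i$ and $e_{Y_i}$, and put $\hat\Sigma=\frac1n\sum_iX_i(e_{Y_i}-\bar e)^\top$. For $\|x\|\le2$ all kernel weights are positive, and
$$f_n(x)=\bar e+\frac{2\hat\Sigma^\top x}{h^2-1-\|x\|^2+2x^\top\bar X}.$$
Thus $\frac{h^2}2\hat J(X_i)=\hat\Sigma+O(\sqrt d\,\|\hat\Sigma\|_F/h^2)$ in Frobenius norm.

By symmetry, $\sqrt d\,\mathbb E[Xe_Y^\top]=V\Gamma_d$ with $\Gamma_d\to\Gamma$. Since $\|X\|=1$, the error of $\hat\Sigma$ is $O_P(n^{-1/2})$. Therefore
$$M:=\tfrac14dh^4\hat G=V\Gamma_d\Gamma_d^\top V^\top+O_P(d^{-3/2}).\tag{15}$$
Uniformly over the sphere, it follows that
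$$d\|z-x\|_M^2=\|\Gamma_d^\top\sqrt dV^\top(z-x)\|^2+o_P(1).$$

In the coordinate $\sqrt dV^\top x$, every fixed ball about the query contains a fraction of the reference sample that is bounded away from zero in probability. Since $\Gamma$ has rank $r$ and $\kappa/n\to0$, all $\kappa$ neighbors are within $o_P(1)$ of the query in this coordinate. The coordinate converges to a Gaussian in total variation and $g$ is almost everywhere continuous, so their class probabilities are within $o_P(1)$ of $f(x)$. As $\kappa\to\infty$, so are the vote frequencies. The excess risk is at most twice the expected largest error of these frequencies. ∎

At this bandwidth the estimator is essentially a covariance matrix of class means, as in sliced inverse regression [5]. This explains the rank condition.

> **The EJOP as an Initialization**
>
> **Theorem 4.** In the setting of Theorem 3, let $r=1$, $c=2$, $g_y\ge\eta$ and $n\ge d^{80}$. Fix $k$ and $\lambda$. Let $\hat v$ be the leading eigenvector of $\hat G$, and run LMNN on an independent sample of size $n$ with $A=\hat v\hat v^\top$. Then $\hat M/\operatorname{tr}\hat M=A+O_P(d^{-2})$, and the expected excess risk of the $\kappa$-NN rule with metric $\hat M$ tends to zero.

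*Proof.* Condition on $\hat v$, and put $Z_i=\hat v^\top X_i\in[-1,1]$. Each gap between consecutive values in a class is crossed by at most $2k^2$ pairs, so $\sum_{\rm pairs}\|a\|_A^2\lesssim1$. At $M=n^{2/3}A$, the hinge loss of a triple is at most $n^{2/3}\|a\|_A^2+1\{|Z_l-Z_i|\le n^{-1/3}\}$. The density of $Z_i$ is $O(\sqrt d)$, so
$$\min\mathcal L=O_P(\sqrt d\,n^{5/3}).\tag{16}$$
In particular $\hat M\ne0$ with probability tending to one.

Let $\mathcal M$ be the set of $M\succeq0$ of trace one whose block $M_\perp$ on $\hat v^\perp$ has trace at least $d^{-4}$. We show that no multiple of such a matrix is optimal.

With probability tending to one, the band $|Z|\le d^{-7}$ contains $n'\gtrsim nd^{-7}$ disjoint pairs from class 1, and $n'$ points from class 2. Here we use that each point's nearest target is adjacent to it in the ordering of its class. Condition on all the $(Z_i,Y_i)$, which fixes these choices. The directions $u_i$ of the components of $X_i$ in $\hat v^\perp$ are then independent, with densities at least $\eta$ relative to the uniform law.

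For each of the resulting $n'^2$ triples and each $M\in\mathcal M$,
$$\|a\|_M^2-\|b\|_M^2=D+O(d^{-7}),\qquad D=\|u_j-u_i\|_M^2-\|u_l-u_i\|_M^2.$$
For uniform directions, $D$ is symmetric and $|D|\le4$. Its part that is odd in $u_i$ gives $\mathbb ED^2\ge8\|M_\perp\|_F^2/d^2\ge8d^{-11}$. Hence $\mathbb P(D\ge d^{-6})\gtrsim d^{-11}$, and the same holds for the actual directions at the cost of a factor $\eta^3$.

The events $\{\|a\|_M\ge\|b\|_M\}$ are halfspaces in $aa^\top-bb^\top$, so they have VC dimension at most $d^2$. Split the triples into $n'$ perfect matchings between the pairs and the third points. Within a matching the triples are independent, so the expected uniform deviation of the frequencies of these events is $O(d/\sqrt{n'})=o(d^{-11})$ by the VC inequality [3]. Now average over the matchings. With probability tending to one, every $M\in\mathcal M$ has $\gtrsim n^2d^{-25}$ triples with $\|a\|_M\ge\|b\|_M$.

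Each such triple has hinge loss at least one at every positive multiple of $M$. The total exceeds (16). So the block of $\hat M/\operatorname{tr}\hat M$ on $\hat v^\perp$ has trace below $d^{-4}$, and positivity bounds its off-diagonal block by $d^{-2}$.

By (15), $A=VV^\top+O_P(d^{-3/2})$. The last paragraph of the proof of Theorem 3 now applies. ∎

## 7 Classification Error

We return to the Euclidean initialization and the assumptions of Section 3.1.

> **Error of the LMNN Classifier**
>
> **Theorem 5.**
>
> (a) There is $\gamma=\gamma(\eta)>0$ such that, for every labelling and every $\kappa\le\sqrt n$, the $\kappa$-NN rule with metric $\hat M$ has expected error at least $\gamma^\kappa$.
>
> (b) There are absolute constants $C_0,\gamma>0$ and a fixed smooth link in (11), with $r=1$, $c=2$, $g_y\ge\frac1{10}$ and $\Gamma\ne0$, for which the expected excess risk is at least $\gamma$ for every $1\le\kappa\le n$.

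Part (a) includes deterministic labels, for which the Bayes error is zero.

*Proof.* Condition on an outcome satisfying Theorem 1, and write $M=\hat M/\tau=I+H$. For a query $x$ and a reference point $z$, write $z-x=\sqrt T\omega$. Then $T$ and $\omega$ are independent, $\omega\sim\sigma$, and $\|z-x\|_M^2=T(1+Q(\omega)/d)$. Chebyshev's inequality gives
$$\mathbb P(Q/d>R\Delta)\le2K^2/R^2.\tag{17}$$

We also need the lower tail. Write a standard Gaussian as $\xi=\|\xi\|\omega$. Since $H\succeq-I$ and $\operatorname{tr}H=0$, Jensen's inequality in $\|\xi\|^2$ gives, for $0\le u\le\frac14$,
$$\mathbb Ee^{-uQ}\le\mathbb Ee^{-u\xi^\top H\xi}=\det(I+2uH)^{-1/2}\le e^{2u^2\|H\|_F^2}.$$
Taking $u=16/(d\Delta)$ shows that $\mathbb Ee^{16Q_-/(d\Delta)}\lesssim1$.

For $t$ with $F(t)\ge1/n$, define the ball
$$E(x)=\{z:\|z-x\|_M^2\le t+4R\Delta\}.$$
It contains every $z$ with $T\le t$ and $Q/d\le R\Delta$. Conversely, $z\in E(x)$ implies $T\le t+4R\Delta+4Q_-/d$. By Lemma 1(c) and Cauchy–Schwarz, for any set $\Omega$ of directions,
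$$\mathbb P(z\in E(x),\ \omega\in\Omega)\lesssim e^{8R}F(t)\,\sigma(\Omega)^{1/2}.\tag{18}$$

(a) Take $F(t)=\kappa/n$ and $R=R(\eta)$ large. Apply Lemma 2, and apply Markov's inequality to (17) and (18). For a set of queries of measure at least $\frac12$, the ball $E(x)$ has measure at most $C\kappa/n$, and $\int_{E(x)}f_y\,d\sigma\ge\theta\kappa/(4n)$ for every $y$.

For such a query and any class $y$, the probability that $E(x)$ contains exactly $\kappa$ reference points, all labelled $y$, is at least
$$\binom n\kappa\Big(\frac{\theta\kappa}{4n}\Big)^\kappa\Big(1-\frac{C\kappa}n\Big)^n\ge\big(\theta e^{-2C}/4\big)^\kappa.$$
Taking $y$ different from the query's label proves (a).

(b) Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. For a constant $\varepsilon\le\frac14$ to be chosen, put
$$g_1(u)=\tfrac1{10}+\tfrac8{10}\,\phi\Big(\frac{u-1}\varepsilon\Big),\qquad g_2=1-g_1.$$
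The bump lies on the positive axis, so $\Gamma\ne0$. We may take $\eta=\frac1{10}$, so $K$ does not depend on $\varepsilon$.

Write $v=V$ and $D_\varepsilon=\{x:|\sqrt d\,v^\top x-1|\le\varepsilon\}$, which has measure $\asymp\varepsilon$. Condition on $x\in D_\varepsilon$. We claim that the expected fraction of neighbors lying in $D_{2\varepsilon}$ is at most $0.05$. If $\kappa>n/100$, this fraction is at most $100\,\sigma(D_{2\varepsilon})\lesssim\varepsilon$. Otherwise take $F(t)=100\kappa/n$.

Call a reference point *regular* if $1\le T\le3$ and $|v^\top\omega|\le\frac12$. The conditional expected number of irregular points is $\lesssim ne^{-d/8}/\varepsilon$, which is negligible. Before conditioning on $x$, and given $(T,\omega)$, the midpoint $(x+z)/2$ is uniform on a sphere of radius $\sqrt{1-T/4}$ in $\omega^\perp$. For regular values, this gives $\mathbb P(x\in D_\varepsilon\mid T,\omega)\lesssim\varepsilon$. By Bayes' rule, (17) and (18) remain valid for regular points after conditioning, up to a constant independent of $\varepsilon$.

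With probability at least $0.99$, at least $2\kappa$ reference points have $T\le t$. For a large absolute constant $R$, (17) shows that with probability at least $0.99$, at most $\kappa$ of them have $Q/d>R\Delta$. So with probability at least $0.98$, all $\kappa$ neighbors lie in $E(x)$.

A regular point in $D_{2\varepsilon}$ has $|\sqrt d\,v^\top\omega|\le3\varepsilon$, and these directions have measure $O(\varepsilon)$. By (18), the expected number of such points in $E(x)$ is $\lesssim e^{8R}\kappa\sqrt\varepsilon$. Choosing $\varepsilon$ small proves the claim.

The expected fraction of votes for class 1 is therefore at most $0.15$. By Markov's inequality, the rule predicts class 2 with probability at least $0.7$. But $f_1=0.9$ on $D_\varepsilon$, so the excess risk is at least $0.56\,\sigma(D_\varepsilon)$. ∎

The link in part (b) satisfies the hypotheses of Theorems 3 and 4, which gives the separation.

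> **Exponential Separation**
>
> **Corollary 6.** Fix $k$ and $\lambda$ with $\lambda k\ge1$. There are a smooth single-index link and constants $C_0,\gamma>0$ such that, as $d\to\infty$ with $d^{C_0}\le n\le e^{d/C_0}$:
>
> 1. LMNN started from the Euclidean metric has expected excess risk at least $\gamma$, for every $\kappa$.
> 2. The EJOP metric has vanishing expected excess risk with $\kappa=\lceil\sqrt n\rceil$.
> 3. So does LMNN started from the leading eigenvector of the estimated EJOP.

## 8 Conclusion

On the high-dimensional sphere, LMNN stays close to its Euclidean initialization for every labelling with class probabilities bounded below. It can detect relevant directions, but it gives them too little weight to localize the neighbors. Replacing it by the EJOP, or starting it from the EJOP, can reduce the sample size needed for small excess risk from exponential to polynomial.

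The results concern the uniform spherical design, a single pass of LMNN, and an independent reference sample for the error bounds. The polynomial exponents are large and have not been optimized. Other designs, and repeated reselection of the targets as in [7, 12], remain open.
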